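# BEYOND AVERAGING: A SHARP WIDTH–DEPTH LAW FOR OVER-SMOOTHING IN HYPERGRAPH NEURAL NETWORKS WITH GENERAL SET AGGREGATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral rates of *over-smoothing* in hypergraph neural networks (HGNNs) are known for layers that average their inputs. Many architectures replace the average by a general permutation-invariant function, and we determine how long this can delay collapse. Let $h$ be the width and $\lambda$ the second eigenvalue of the propagation operator. For arbitrary aggregators that are nonexpansive in the 2-Wasserstein distance, a fourth-moment energy contracts by the factor $(h+\lambda^2)/(h+1)$ at every layer, whatever the size of the hypergraph. The depth scale of over-smoothing is therefore at most $(h+1)/(1-\lambda^2)$, compared with $1/(1-\lambda^2)$ for averaging. This law is sharp: $h+1$ cannot be replaced by any number below $h-1$. On strong expanders, with $\lambda\le h^{-1/2}$, we prove the smaller bound $O(\sqrt h)$ and show that projective planes attain it. A delay that grows with width occurs on regular uniform hypergraphs of large girth, regardless of their spectrum. Finally, we characterize the exact over-smoothing threshold of wide networks on any given hypergraph by semidefinite feasibility.

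## 1 INTRODUCTION

A hypergraph neural network alternates between summarizing the nodes of each hyperedge and summarizing the hyperedges at each node. When both summaries are averages followed by Lipschitz maps, node representations merge at a rate set by the spectral gap and the weight norms (Oono & Suzuki, 2020; Cai & Wang, 2020; G. Chen et al., 2022). Anonymous (2027) proves this for all *shared-incidence* operators, using an energy adapted to the operator.

Averaging is only one way to summarize a set. AllSet learns its two multiset functions (Chien et al., 2022). Other models use standard deviations, sorting, or optimal transport (Corso et al., 2020; Davidson & Dym, 2024; Duta & Liò, 2025). These aggregators can retain the spread of a neighborhood, which is the very quantity that an average discards. They have no propagation matrix to diagonalize, and Anonymous (2027) accordingly treats AllSetTransformer only experimentally. This leaves two questions: *(1) Does the spectral gap force over-smoothing for every stable permutation-invariant aggregator? (2) How much depth can the best such aggregator gain over the average?*

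The answers depend on the width of the network, which plays no role in the spectral bounds for averaging. To survive a layer with little loss, features must have nearly equal pairwise distances. In $\mathbb R^h$, the variance of squared distances is always at least $1/h$ times their squared mean, and the spectral gap turns this variance into a loss of energy. Conversely, suitable aggregators lose no more than this argument requires.

Our contributions are as follows. First, we prove size-independent decay for general set aggregators, with a stronger bound on strong expanders. Second, we show that the first bound has the optimal leading constant and that the second has the optimal order in its regime. Third, we characterize the threshold on each hypergraph at large width, and show that large girth allows long delays even when averaging collapses in a few layers.

## 2 RELATED WORK

**Spectral analyses.** The closest result is Theorem 4.4 of Anonymous (2027), which gives the energy rate $\lambda^2$ for nonexpansive layers built from fixed averages. Wu et al. (2023) prove exponential collapse for attention networks through products of stochastic matrices. Their aggregation is still a weighted average, and their argument uses a positive lower bound on the attention coefficients. Our aggregators need not return a point in the convex hull of their inputs.

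**Couplings and curvature.** Lipschitz message passing is controlled by recursive transport distances (S. Chen et al., 2022; Chuang & Jegelka, 2022). Brugère et al. (2023) show that the Weisfeiler–Lehman distance between Markov chains converges exponentially with depth, at a chain-dependent rate. Nguyen et al. (2023) connect positive curvature to over-smoothing. Coupling arguments of this kind already give qualitative collapse of nonexpansive networks on a fixed hypergraph. However, Markovian couplings can be far slower than mixing (Kumar & Ramesh, 2001). Our upper bounds depend only on the spectral gap and the width, and our lower bounds show that width cannot be removed.

**Set aggregators and geometric tools.** Sverdlov et al. (2024) report that sliced-Wasserstein message passing mitigates over-smoothing. Their network also reads each node's previous state and neighborhood size, whereas we isolate the effect of aggregation. Our proofs use the trace inequality behind Welch's bound (1974) and the lemma of Johnson & Lindenstrauss (1984). Lemma A.1 is an instance of the Kirszbraun theorem of Lang & Schroeder (1997), combined with the nonnegative curvature of Wasserstein space (Sturm, 2006). We include a direct proof.

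## 3 PROBLEM FORMULATION

Let $\mathcal H$ be a connected hypergraph with $n\ge2$ nodes and $m$ hyperedges, and put $N=n+m$. Let $G_{ve}$ be positive on incident pairs and zero elsewhere, with total sum one. Write $\pi$ and $\pi_E$ for its marginals, and set

$$A_{ev}=G_{ve}/\pi_{E,e},\qquad B_{ve}=G_{ve}/\pi_v,\qquad P=BA.$$

Every shared-incidence operator has this form after a diagonal rescaling (Appendix B). Let $\lambda<1$ be the second eigenvalue of $P$. The maps $A$ and $B$ are adjoint between $L^2(\pi)$ and $L^2(\pi_E)$, and both have norm $\sqrt\lambda$ on mean-zero functions. We assume $\lambda>0$, since otherwise one stage makes all features equal.

**Set aggregation.** An *aggregator* is any map $F$ from finitely supported probability measures on $\mathbb R^h$ to $\mathbb R^h$. We study the layers

$$z_e^{(l)}=F_E^{(l)}\Big(\sum_v A_{ev}\,\delta_{x_v^{(l)}}\Big),\qquad x_v^{(l+1)}=F_V^{(l)}\Big(\sum_e B_{ve}\,\delta_{z_e^{(l)}}\Big).\tag{1}$$

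Only the vectors passed between stages have dimension $h$. Computation inside an aggregator is unrestricted.

The *gain* of $F$ is its Lipschitz constant for the distance $W_2$, where $W_2^2(\mu,\nu)$ is the minimum of $\mathbb E\|\xi-\xi'\|^2$ over couplings of $\mu$ and $\nu$. Equivalently, it is the best Lipschitz constant of the whole stage that is valid on every weighted hypergraph (Proposition B.1). The gain $s_l$ of a layer is the product of its two aggregator gains.

The mean has gain one. So do the channelwise standard deviation and the channelwise root mean square (RMS). An aggregator $\phi(\int\varphi\,d\mu)$ has gain at most $\mathrm{Lip}(\phi)\mathrm{Lip}(\varphi)$, and possibly much less. Our upper bounds use the Lipschitz inequality only for measures that occur in the forward pass, so they also apply to attention pooling with its gain measured there.

**A motivating example.** The operator-relative energy of Anonymous (2027) is

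$$\mathcal E_P(X)=\operatorname{tr}\big(X^\top\operatorname{diag}(\pi)(I-P)X\big).$$

It lies between $(1-\lambda)\operatorname{Var}_\pi X$ and $\operatorname{Var}_\pi X$. Take a regular uniform expander of bounded degree and hyperedge size, let $h=1$, and start from the indicator of one node. RMS aggregation preserves $\sum_v\pi_vx_v^2$ exactly, while the support remains a vanishing fraction of the nodes for $\Omega(\log n)$ layers. Thus neither the variance nor $\mathcal E_P$ contracts at a size-independent rate. A different energy is needed.

## 4 MAIN RESULTS

Proofs are given in Appendix A. Throughout, $c$ and $C$ denote positive absolute constants.

**Definition 4.1 (Fourth-moment energy and depth).** Let $D_X(u,v)=\|x_u-x_v\|^2$, and define

$$\mathcal Q(X)=\|D_X\|_{L^2(\pi\otimes\pi)}=\Big(\sum_{u,v}\pi_u\pi_v\|x_u-x_v\|^4\Big)^{1/2}.$$

For hyperedge features, use $\pi_E$. Let $a_L$ be the supremum of $\mathcal Q(X^{(L)})/\mathcal Q(X^{(0)})$ over nonconstant inputs and width-$h$ networks whose aggregators have gain at most one. The *over-smoothing rate* and *over-smoothing depth* are

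$$\rho_h=\lim_{L\to\infty}a_L^{1/L}=\inf_{L\ge1}a_L^{1/L},\qquad T_h=\frac1{1-\rho_h}.$$

The limit exists by submultiplicativity. It is unchanged if $\mathcal Q$ is replaced by $\mathcal E_P$ or the squared diameter, since all three are squares of seminorms with the same kernel. By rescaling features, networks with layer gain at most $s$ have worst-case rate $s^2\rho_h$. If the aggregators are restricted to Lipschitz functions of the mean, the depth is $1/(1-\lambda^2)$ at every width.

Our first theorem covers every aggregator.

**Theorem 4.2.** *Every layer of the form (1) satisfies both of the following bounds:*

$$\mathcal Q(X^{(l+1)})\le s_l^2\,\frac{h+\lambda^2}{h+1}\,\mathcal Q(X^{(l)}),\tag{2}$$

$$\mathcal Q(X^{(l+1)})\le s_l^2\Big(1-\frac{c(1-\lambda)}{\sqrt h+\lambda h}\Big)\mathcal Q(X^{(l)}).\tag{3}$$

*Consequently,*

$$T_h\le\min\Big\{\frac{h+1}{1-\lambda^2},\ C\,\frac{\sqrt h+\lambda h}{1-\lambda}\Big\}.$$

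Since $2\mathcal E_P\le\mathcal Q\le\operatorname{diam}^2$, a network with $s_l\le1$ obeys

$$\mathcal E_P(X^{(L)})\le\tfrac12\exp\Big(-\frac{(1-\lambda^2)L}{h+1}\Big)\operatorname{diam}(X^{(0)})^2.$$

The number of nodes, the degrees, and the hyperedge sizes do not appear. The next theorem shows that the dependence on width is necessary.

**Theorem 4.3.**

*(a) For every $h\ge4$,*

$$h-1\ \le\ \sup_{\mathcal H,G}\,(1-\lambda^2)\,T_h\ \le\ h+1.$$

*The lower bound holds already for the standard random-walk operator with hyperedge weights.*

*(b) If $h\ge2$ and $\lambda\le h^{-1/2}$, then $T_h\le C\sqrt h$. For a projective plane of order $q$ and $h=q^2+q$, we have $\lambda\le h^{-1/2}$ and $T_h\ge\sqrt h/2$.*

For example, take $q=31$, so that $h=992$. After 16 nonexpansive layers, averaging retains less than $10^{-48}$ of the variance of any input. The network constructed for part (b) retains about $36\%$ of every squared distance in its input.

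The delay also occurs with bounded degrees. The *girth* of $\mathcal H$ is half the length of a shortest cycle in its incidence graph.

**Theorem 4.4.** *Let $\mathcal H$ be $d$-regular and $r$-uniform with equal incidence weights, and suppose $\beta=(d-1)(r-1)\ge2$. If its girth is at least $4t+2$ for an integer $t\ge1$, then*

$$T_h\ge c\min\Big\{\beta^{\,t},\ \sqrt{h/\log N}\Big\}.$$

The Ramanujan graphs of Lubotzky et al. (1988), viewed as 2-uniform hypergraphs, have logarithmic girth and a constant spectral gap. On these graphs the depth is $O(1)$ for averaging, but $n^{\Omega(1)}$ for wide set aggregators. This far exceeds their diameter $O(\log n)$.

We next identify what replaces the second eigenvalue at large width. For a cost matrix $D$ on nodes, let $\mathcal W_A(D)(e,e')$ be the least expected cost over couplings of rows $e$ and $e'$ of $A$. Define $\mathcal W_B$ in the same way. For $\kappa>0$, call $(X,Z)$ a *$\kappa$-persistent pair* if $X$ is nonconstant and, entrywise,

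$$\mathcal W_A(D_X)\ge\kappa D_Z,\qquad \mathcal W_B(D_Z)\ge D_X.\tag{4}$$

**Theorem 4.5.** *For all $h\ge N$, the rate $\rho_h$ has the same value $\rho_\infty$. This value is the largest $\kappa$ admitting a $\kappa$-persistent pair. For each $\kappa$, existence of such a pair is a semidefinite feasibility problem of size polynomial in $N$. Moreover:*

*(a) If $s^2\rho_\infty<1$, every network with layer gains at most $s$ collapses exponentially.*

*(b) If $s^2\rho_\infty\ge1$, some width-$N$ layer of gain at most $s$ has a nonconstant fixed point.*

*(c) At every width, $\rho_\infty-C\sqrt{(\log N)/h}\le\rho_h\le\rho_\infty$.*

Finally, the energy floor supplied by initial residuals extends to general aggregators.

**Corollary 4.6.** *Let $\mathcal L$ be a layer of gain at most one, let $0<\alpha<1$, and put $\theta=(h+\lambda^2)/(h+1)$. For nonconstant $X^{(0)}$, the iteration $X^{(l+1)}=(1-\alpha)\mathcal L(X^{(l)})+\alpha X^{(0)}$ converges to a limit $X^\star$ with*

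$$\frac{\alpha}{1+(1-\alpha)\sqrt\theta}\le\sqrt{\frac{\mathcal Q(X^\star)}{\mathcal Q(X^{(0)})}}\le\frac{\alpha}{1-(1-\alpha)\sqrt\theta}.$$

## 5 DISCUSSION AND FUTURE WORK

Over-smoothing does not require averaging. Permutation invariance, stability, and finite width already force it at a rate controlled by the spectral gap. A better aggregator can multiply the available depth by about the width, and no more.

Several limitations remain. Layer (1) reads only the distribution of incoming features, so it excludes updates that also read the receiver's previous state or the neighborhood size. The lower bounds use aggregators tailored to the hypergraph and the input, and we do not show that training finds them. The examples in Theorem 4.3(a) have a very small spectral gap and hyperedge sizes exponential in $h$. When $\lambda$ is only bounded by a fixed constant below one, our results place the worst-case depth between orders $\sqrt h$ and $h$. The exponent in that regime is open.

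## APPENDIX

Section A proves the results of Section 4 in order. Section B relates the model to shared-incidence operators and records two further properties of the gain.

## A PROOFS OF THE MAIN RESULTS

Norms, means, and variances of functions refer to $\pi$, $\pi_E$, or their products. We write $a\lesssim b$ for $a\le Cb$.

The entry $\mathcal W_A(D_X)(e,e')$ equals the squared $W_2$ distance between the measures aggregated at $e$ and $e'$. Comparing with the independent coupling, a stage of gain $s$ therefore satisfies

$$0\le D_Z\le s^2\,\mathcal W_A(D_X)\le s^2AD_XA^\top\tag{5}$$

entrywise. The same holds for the second stage with $B$.

**Proof of Theorem 4.2.** We use only (5). After rescaling $Z$ and the output $X'$, we may assume both gains are one.

*Bound (2).* Center $X$, and put $y_u=\|x_u\|^2$, $\bar y=\mathbb Ey$, and $K(u,v)=\langle x_u,x_v\rangle$. Then

$$D_X(u,v)=2\bar y+(y_u-\bar y)+(y_v-\bar y)-2K(u,v).\tag{6}$$

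The four terms are orthogonal because $K$ has zero row and column means. Multiplying by $A$ and $A^\top$ preserves this structure and contracts each centered variable by $\sqrt\lambda$. Hence

$$\begin{aligned}\mathcal Q(X)^2&=4\bar y^2+2\operatorname{Var}y+4\|K\|^2,\\ \|AD_XA^\top\|^2&\le4\bar y^2+2\lambda\operatorname{Var}y+4\lambda^2\|K\|^2.\end{aligned}\tag{7}$$

The covariance $\Sigma$ of $X$ is an $h\times h$ matrix, so

$$\|K\|^2=\operatorname{tr}\Sigma^2\ge(\operatorname{tr}\Sigma)^2/h=\bar y^2/h.\tag{8}$$

Let $\theta=(h+\lambda^2)/(h+1)$. Inequality (8) is equivalent to $\bar y^2+\lambda^2\|K\|^2\le\theta(\bar y^2+\|K\|^2)$. Also $\lambda\le(1+\lambda^2)/2\le\theta$. By (5) and (7), $\mathcal Q(Z)^2\le\theta\mathcal Q(X)^2$. Likewise $\mathcal Q(X')^2\le\theta\mathcal Q(Z)^2$, which proves (2).

*Bound (3): setup.* For $\lambda\ge1/2$, bound (3) follows from (2). Assume $\lambda<1/2$, and normalize so that $\mathcal Q(X)=1$ and $\mathcal Q(X')=1-\varepsilon$. Then $\varepsilon>0$ by (2), and we may assume it is below a small absolute constant. Put

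$$\eta=\varepsilon+\sqrt{\lambda\varepsilon}.$$

It suffices to prove $h^{-1/2}\lesssim\eta$, because this gives $\varepsilon\gtrsim\min\{h^{-1/2},(\lambda h)^{-1}\}$. The first stage will control the negative inner products of the hyperedge features, and the second stage the positive ones.

*Step 1: consequences of a small loss.* The matrices

$$D_X,\quad AD_XA^\top,\quad D_Z,\quad \widetilde D:=BD_ZB^\top,\quad \mathcal W_B(D_Z),\quad D_{X'}$$

have nonincreasing norms, all in $[1-\varepsilon,1]$. By (7), passing from $D_X$ to $AD_XA^\top$ lowers the squared norm by at least $(1-\lambda)\operatorname{Var}D_X$, and similarly for $D_Z$. Thus $D_X$ and $D_Z$ have variance at most $4\varepsilon$ and mean in $[1-6\varepsilon,1]$. Since $D_Z\le AD_XA^\top$, the matrix $D^+=(D_Z-\mathbb ED_Z)_+$ satisfies

$$\|D^+\|\le6\varepsilon+\sqrt{\lambda\operatorname{Var}D_X}\le6\eta.\tag{9}$$

Let $M=\widetilde D-\mathcal W_B(D_Z)$, so that $0\le M\le\widetilde D$. We have

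$$\mathbb E[M\widetilde D]\le\|\widetilde D\|^2-\|\mathcal W_B(D_Z)\|^2\le2\varepsilon.$$

The matrix $\widetilde D$ has mean at least $3/4$ and variance at most $4\varepsilon$. Chebyshev's inequality gives

$$\mathbb EM\le2\,\mathbb E[M\widetilde D]+\tfrac12\Pr(\widetilde D<\tfrac12)\lesssim\varepsilon.\tag{10}$$

*Step 2: negative inner products.* Center $Z$, and from now on let $y,\bar y,K$ refer to $Z$. By (7), $\|K\|^2\le\varepsilon$. By (6), the row mean of $D_Z-\mathbb ED_Z$ at $e$ is $y_e-\bar y$. Therefore

$$\mathbb E|y-\bar y|=2\,\mathbb E(y-\bar y)_+\le2\,\mathbb ED^+\lesssim\eta.$$

Equation (6) also bounds the negative part of $K$:

$$2K_-(e,e')\le|y_e-\bar y|+|y_{e'}-\bar y|+D^+(e,e').\tag{11}$$

Since $\mathbb EK=0$, it follows that $\mathbb EK_+=\mathbb EK_-\lesssim\eta$. By Markov's inequality, there is a set $S$ with $\pi_E(S)\ge1/2$ such that

$$|y_e-\bar y|\lesssim\eta,\qquad \mathbb E_{e'}K_+(e,e')\lesssim\eta\qquad(e\in S).$$

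As $\bar y=\mathbb ED_Z/2$ and $\eta$ is small, $1/4\le y_e\le1$ on $S$. Thus $J=K_+\mathbf 1_{S\times S}$ takes values in $[0,1]$. The trace inequality (8), applied to the vectors $z_e\mathbf 1_S(e)$, gives $\|K\mathbf 1_{S\times S}\|\ge1/(8\sqrt h)$. By (9) and (11), $\|K_-\mathbf 1_{S\times S}\|\lesssim\eta$. Hence

$$h^{-1/2}\lesssim\|J\|+\eta.\tag{12}$$

*Step 3: positive inner products.* Draw $(v,e)$ and $(v',e')$ independently from $G$, and define

$$k=\big\langle z_e-(BZ)_v,\ z_{e'}-(BZ)_{v'}\big\rangle.$$

Let $\mathsf E_1$ average over $e$ given $v$, and let $\mathsf E_2$ average over $e'$ given $v'$. Then $K-k=\mathsf E_1K+(I-\mathsf E_1)\mathsf E_2K$. Since $K$ is centered in each variable,

$$\|K-k\|\le2\sqrt\lambda\,\|K\|\le2\eta.\tag{13}$$

Fix $v,v'$. Under any coupling of the corresponding rows of $B$, the mean of $D_Z$ is $\widetilde D(v,v')-2\mathbb Ek$. The maximum of $\mathbb Ek$ is therefore $M(v,v')/2$. Linear programming duality gives functions $f,f'$ on the supports of these rows with

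$$k\le f(e)+f'(e'),\qquad \mathbb Ef+\mathbb Ef'=M(v,v')/2,$$

where the means are taken under the two rows. Put $\Phi=f+\mathbb Ef'$ and $\Phi'=f'+\mathbb Ef$. Averaging the first inequality over either variable shows that $\Phi,\Phi'\ge0$. Each has mean $M(v,v')/2$, and $k\le\Phi+\Phi'$.

Now let $v,v'$ vary, and set $\Phi_*=\min\{\Phi,1\}$ and $\Phi'_*=\min\{\Phi',1\}$. By (10), both have mean $O(\varepsilon)$, and hence norm $O(\sqrt\varepsilon)$. Since $J\le\min\{K_+,1\}$,

$$J\le\Phi_*+\Phi'_*+|K-k|.\tag{14}$$

The variable $\Phi_*$ depends only on $(v,v',e)$. Write

$$\mathbb E[J\mid v,v',e]=J_1(e)+J_2(e,v'),$$

where $J_1$ is the row mean of $J$. The choice of $S$ gives $J_1\lesssim\eta$ everywhere, and the spectral bound gives $\|J_2\|\le\sqrt\lambda\|J\|$. Consequently,

$$\mathbb E[\Phi_*J]\lesssim\varepsilon\eta+\sqrt{\lambda\varepsilon}\,\|J\|.$$

The same holds for $\Phi'_*$. Multiplying (14) by $J$, taking means, and using (13) yields $\|J\|^2\lesssim\eta^2+\eta\|J\|$. Thus $\|J\|\lesssim\eta$, and (12) completes the proof. □

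The lower bounds rest on a converse to the Lipschitz inequality in (5).

**Lemma A.1.** *If $X$ and $Z$ have width $h$ and $D_Z\le s^2\mathcal W_A(D_X)$ with $s>0$, then some aggregator of gain at most $s$ maps $X$ to $Z$. The same holds for the second stage.*

**Proof.** Rescale so that $s=1$. Suppose finitely many measures $\mu_i$ have been assigned values $z_i$ with $\|z_i-z_j\|\le W_2(\mu_i,\mu_j)$, and let $\mu$ be another measure. Draw $\xi\sim\mu$. Given $\xi$, draw each $\xi_i\sim\mu_i$ through an optimal coupling. For every probability vector $(p_i)$,

$$\begin{aligned}\min_z\sum_ip_i\|z-z_i\|^2&=\tfrac12\sum_{i,j}p_ip_j\|z_i-z_j\|^2\le\tfrac12\sum_{i,j}p_ip_j\,\mathbb E\|\xi_i-\xi_j\|^2\\&\le\sum_ip_i\,\mathbb E\|\xi_i-\xi\|^2=\sum_ip_iW_2^2(\mu_i,\mu).\end{aligned}$$

Apply the minimax theorem with $z$ in the convex hull of the $z_i$. It gives a point with $\|z-z_i\|\le W_2(\mu,\mu_i)$ for all $i$, which we assign to $\mu$. Starting from the measures aggregated at the hyperedges, repeat this along a countable dense set of measures and extend by continuity. □

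**Lemma A.2.** *Let $(X,Z)$ be $\kappa$-persistent.*

*(i) If it has width $h$, then $\rho_h\ge\kappa$, and $X$ is fixed by a layer of gain at most $\kappa^{-1/2}$.*

*(ii) Whatever its width, $\rho_h\ge\kappa-C\sqrt{(\log N)/h}$ for every $h$.*

**Proof.** Lemma A.1 gives stages $X\mapsto Z\mapsto X$ with gains at most $\kappa^{-1/2}$ and $1$. For every $a>0$, it also gives stages $aX\mapsto a\sqrt\kappa Z\mapsto a\sqrt\kappa X$ with gains at most one. Iterating proves (i). In particular, $\kappa\le1$.

If the two inequalities in (4) hold with factors $\kappa_1$ and $\kappa_2$ on their right sides, rescaling $Z$ gives a $\kappa_1\kappa_2$-persistent pair. Let $\delta=C_0\sqrt{(\log N)/h}$ for a suitable absolute constant $C_0$. Part (ii) is trivial if $\delta\ge1$. Otherwise, the Johnson–Lindenstrauss lemma maps the at most $N$ feature vectors into $\mathbb R^h$, multiplying each squared distance by a factor in $[1-\delta,1]$. Both $\mathcal W_A$ and $\mathcal W_B$ are monotone and positively homogeneous, so we obtain a $(1-\delta)^2\kappa$-persistent pair of width $h$. □

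**Proof of Theorem 4.3.** The upper bounds follow from Theorem 4.2.

*(a) The hypergraph.* Let $p=h-1\ge3$, let $k\ge12$ be an integer, and put $\gamma=k^{-h}$. Take disjoint hyperedges $e_1,\dots,e_p$, where $e_i$ has size $k^{h-i}$ and weight $k^i-1$. Choose a node $c_i\in e_i$ for each $i$, and add the hyperedge $e_0=\{c_1,\dots,c_p\}$ with weight one. Let $G_{ve}$ be proportional to the weight of $e$. Then

$$a_i:=A_{e_ic_i}=k^{i-h},\qquad b_i:=B_{c_ie_0}=k^{-i},\qquad a_ib_i=\gamma.$$

Thus every $e_i$ reaches $e_0$ with the same probability, but divides that probability differently between the two stages. This prevents a coupling from making two such transitions together.

The chain $AB$ moves from $e_i$ to $e_0$ with probability $\gamma$ and otherwise stays. From $e_0$, it moves to $e_i$ with probability $(1-b_i)/p$. Functions with $f(e_0)=0$ and $\sum_i(1-b_i)f(e_i)=0$ form a $(p-1)$-dimensional eigenspace with eigenvalue $1-\gamma$. By the trace, the remaining eigenvalues are $1$ and $p^{-1}\sum_ib_i-\gamma$. Since $AB$ and $BA$ share their nonzero eigenvalues, $\lambda=1-\gamma$.

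*The features.* Let $u_0,\dots,u_p$ be the standard basis of $\mathbb R^h$, and put $\sigma=2/p+4/k\le1$. Set

$$z_{e_i}=u_i\quad(i\ge1),\qquad z_{e_0}=\sqrt{1-\sigma}\,u_0.$$

Obtain $X$ from $Z$ by channelwise RMS aggregation:

$$x_{c_i}=\sqrt{1-b_i}\,u_i+\sqrt{(1-\sigma)b_i}\,u_0,\qquad x_v=u_i\quad(v\in e_i\setminus\{c_i\}).$$

RMS has gain one by the reverse triangle inequality in $L^2$. Hence $\mathcal W_B(D_Z)\ge D_X$.

*The first stage.* For $i\ge1$, the mean of $\|x_v\|^2$ over $e_i$ is $1-\gamma\sigma$. For $1\le i<j$, the only nonorthogonal pair between $e_i$ and $e_j$ is $(c_i,c_j)$. Any coupling gives it mass at most $a_i$, so the expected inner product is at most $a_i\sqrt{b_ib_j}\le\gamma k^{-1/2}$. Since $D_Z(e_i,e_j)=2$,

$$\mathcal W_A(D_X)(e_i,e_j)\ge\big(1-\gamma(\sigma+k^{-1/2})\big)D_Z(e_i,e_j).$$

For the pair $(e_i,e_0)$, both mean squared norms are at least $1-1/k$. In any coupling, coordinate $i$ contributes at most $1/p$ to the expected inner product, and coordinate $0$ at most $1/k$. Therefore

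$$\mathcal W_A(D_X)(e_i,e_0)\ge2-\frac2p-\frac4k=D_Z(e_i,e_0).$$

The pair is $\kappa$-persistent with $\kappa=1-\gamma(\sigma+k^{-1/2})$. By Lemma A.2,

$$(1-\lambda^2)T_h\ge\frac{2-\gamma}{2/p+4/k+k^{-1/2}}\longrightarrow h-1\qquad(k\to\infty).$$

*(b)* The plane has $h+1$ points and $h+1$ lines, which we take as nodes and hyperedges with equal weights. Its incidence matrix satisfies $HH^\top=qI+\mathbf 1\mathbf 1^\top$, so $\lambda=q/(q+1)^2\le h^{-1/2}$.

Place the points at the vertices of a regular simplex of side one in $\mathbb R^h$, and do the same for the lines. Two distinct lines share exactly one of their $q+1$ points. Hence $\mathcal W_A(D_X)=\frac q{q+1}D_Z$, and dually $\mathcal W_B(D_Z)=\frac q{q+1}D_X$. Lemma A.2 gives $\rho_h\ge(q/(q+1))^2$. Thus $T_h\ge(q+1)/2\ge\sqrt h/2$. □

**Proof of Theorem 4.4.** Let $\Gamma$ be the incidence graph, and put $R=2t$. Every cycle of $\Gamma$ has length at least $4R+4$. In particular, nonbacktracking walks of length at most $2R+2$ are shortest paths, and those of length at most $2R$ are the unique shortest paths between their endpoints.

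*A comparison function.* For a vertex $w$ of $\Gamma$, let $d_w$ be its degree and let $w^*$ denote any neighbor. Define

$$f_w=\frac1{d_w}+\frac{d_w-1}{d_w\beta}=\frac{d_{w^*}}{d_w(d_{w^*}-1)}.$$

Then $f_wf_{w^*}=1/\beta$ and $f_wd_w\le2$. Since $d_w\ge2$, also $f_w\le(1+1/\beta)/2\le3/4$.

Let $U_w(k)=f_wf_{w^*}f_w\cdots$ have $k$ alternating factors, with $U_w(0)=1$. Then $U_w(k+2)=U_w(k)/\beta$. The bound $2f_w\le1+1/\beta$, valid on both sides of $\Gamma$, shows that $U_w$ is a convex sequence. For $k\ge1$,

$$\frac1{d_w}U_{w^*}(k-1)+\frac{d_w-1}{d_w}U_{w^*}(k+1)=U_w(k).\tag{15}$$

*The features.* Let $E_j(w)$ be the number of edges of $\Gamma$ in the ball of radius $j$ around $w$. Give $w$ the indicator vector of the edges in its radius-$R$ ball, normalized to length one. Let $K$ denote inner products between features on the same side of $\Gamma$.

If $w,w'$ are at distance $2k\le2R$, the girth assumption implies that their balls meet as they would in a tree. The intersection is the ball of radius $R-k$ around the midpoint $w_k$. Hence

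$$K(w,w')=E_{R-k}(w_k)/E_R(w),$$

and $K(w,w')=0$ whenever $k\ge R$.

Counting branches gives $E_{j-1}(w^*)=f_w(E_j(w)-d_w)$ for $1\le j\le R$. Along a shortest path $w=w_0,w_1,\dots$, the differences $\Delta_k=U_w(k)E_R(w)-E_{R-k}(w_k)$ therefore satisfy

$$\Delta_0=0,\qquad\Delta_{k+1}=f_{w_k}\Delta_k+f_{w_k}d_{w_k}.$$

By induction, $0\le\Delta_k\le8$ for $k\le R$. Put $\varepsilon=8\beta^{-t}$. Since $E_R(w)\ge\beta^t$ and $U_w$ is decreasing, every pair at distance $2k$ satisfies

$$U_w(k)-\varepsilon\le K(w,w')\le U_w(k).\tag{16}$$

*Couplings.* Couple uniform neighbors of $w$ and $w'$, where $1\le k\le R$. Let $a\le1/d_w$ be the probability that both lie on the shortest path from $w$ to $w'$. Half the distance between these neighbors is $k-1$, $k$, or $k+1$, with respective probabilities

$$a,\qquad 2(1/d_w-a),\qquad 1-2/d_w+a.$$

By convexity, the expected value of $U_{w^*}$ is largest at $a=1/d_w$. Equations (15) and (16) then bound the expected inner product by $U_w(k)\le K(w,w')+\varepsilon$. If $k>R$, all these inner products vanish, and the same bound holds.

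For $w\ne w'$, the squared feature distance $2-2K(w,w')$ is at least $1/2$. We have shown that the optimal transport cost is smaller than it by at most $2\varepsilon$. Thus

$$\mathcal W_A(D_X)\ge(1-4\varepsilon)D_Z,\qquad\mathcal W_B(D_Z)\ge(1-4\varepsilon)D_X.$$

If $\varepsilon<1/4$, Lemma A.2(ii) gives $1-\rho_h\le8\varepsilon+C\sqrt{(\log N)/h}$. This bound is trivial otherwise, and the theorem follows. □

**Proof of Theorem 4.5.** By (5) and Lemma A.1, realizability of a trajectory depends only on its distance matrices. Any $N$ Euclidean points embed isometrically in $\mathbb R^N$. Hence $\rho_h$ is nondecreasing in $h$ and constant for $h\ge N$. Mean aggregation gives $\rho_\infty\ge\lambda^2>0$. Lemma A.2 shows that every persistent pair has $\kappa\le\rho_\infty$.

*Attainment.* Fix $0<\kappa<\rho_\infty$. Since $a_L\ge\rho_\infty^L$, there is for each $L$ a trajectory with aggregator gains at most one, $\mathcal Q(X^{(0)})=1$, and $\mathcal Q(X^{(L)})\ge\rho_\infty^L/2$. Define

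$$D^V=\sum_{l=0}^{L}\kappa^{-l}D_{X^{(l)}},\qquad D^E=\sum_{l=0}^{L-1}\kappa^{-l-1}D_{Z^{(l)}}.$$

These are squared Euclidean distance matrices, obtained by concatenating rescaled features. Each entry of $\mathcal W_A$ or $\mathcal W_B$ is a minimum of linear functions, so both maps are superadditive. By (5),

$$\mathcal W_A(D^V)\ge\kappa D^E,\qquad\mathcal W_B(D^E)\ge D^V-D_{X^{(0)}}.$$

As $L\to\infty$, we have $\|D^V\|\to\infty$, while $\|D^E\|\le\|D^V\|/\kappa$. Divide by $\|D^V\|$ and pass to a convergent subsequence. The cone of squared Euclidean distance matrices is closed, and $\mathcal W_A,\mathcal W_B$ are continuous. The limit is therefore a $\kappa$-persistent pair with $\mathcal Q(X)=1$. A second compactness argument, with $\kappa\uparrow\rho_\infty$, gives a $\rho_\infty$-persistent pair.

*Semidefinite form.* The matrices $D_X,D_Z$ are linear in two positive semidefinite Gram matrices. By linear programming duality, $\mathcal W_A(D_X)(e,e')\ge\kappa D_Z(e,e')$ holds exactly when there are vectors $f,f'$ with

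$$f_u+f'_v\le D_X(u,v)\ \text{ for all }u,v,\qquad(Af)_e+(Af')_{e'}\ge\kappa D_Z(e,e').$$

These constraints are linear, and the second stage is treated in the same way. The linear normalization $\mathbb ED_X=1$ excludes constant features.

Part (a) follows from the definition of the rate and rescaling. Parts (b) and (c) follow from Lemma A.2. □

**Proof of Corollary 4.6.** By Proposition B.1, $\mathcal L$ is nonexpansive in $L^2(\pi)$. The iteration is therefore a strict contraction, with a limit satisfying $X^\star-\alpha X^{(0)}=(1-\alpha)\mathcal L(X^\star)$. Since $\sqrt{\mathcal Q}$ is a seminorm, (2) gives

$$\Big|\sqrt{\mathcal Q(X^\star)}-\alpha\sqrt{\mathcal Q(X^{(0)})}\Big|\le(1-\alpha)\sqrt{\theta\,\mathcal Q(X^\star)}.$$

Rearranging proves both bounds. □

## B SUPPLEMENTARY PROPERTIES OF SET AGGREGATION

**Shared-incidence operators.** Anonymous (2027) considers $A^0_{ev}=a_eG^0_{ve}c_v$ and $B^0_{ve}=b_vG^0_{ve}f_e$ with positive scalings. Let $\lambda_1>\lambda_2$ be the two leading eigenvalues of $B^0A^0$, let $\psi$ be its Perron vector, and put $\psi_E=A^0\psi$. Then

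$$A_{ev}=\frac{A^0_{ev}\psi_v}{\psi_{E,e}},\qquad B_{ve}=\frac{B^0_{ve}\psi_{E,e}}{\lambda_1\psi_v}$$

are the two conditional distributions of $G_{ve}\propto c_v\psi_vG^0_{ve}f_e\psi_{E,e}$, and $\lambda=\lambda_2/\lambda_1$. This is the two-stage form of the rescaling in Proposition B.4 of that paper. In the coordinates $x_v/\psi_v$ and $z_e/\psi_{E,e}$, its layers with positively homogeneous 1-Lipschitz activations are instances of (1), with gain at most $\lambda_1\|\Theta_1\|_2\|\Theta_2\|_2$.

**Gain and stability.** The use of $W_2$ corresponds to ordinary Lipschitz stability of a stage.

**Proposition B.1.** *An aggregator has gain at most $s$ if and only if the stage it defines is $s$-Lipschitz from $L^2(\pi)$ to $L^2(\pi_E)$ on every weighted hypergraph. The analogous statement holds for the second stage.*

**Proof.** For inputs $X,X'$, coupling each node with itself gives $\|z_e-z'_e\|^2\le s^2\sum_vA_{ev}\|x_v-x'_v\|^2$. Averaging over $e$ proves one direction. Conversely, given measures $\mu,\nu$, take a single hyperedge whose nodes are the atoms of an optimal coupling, weighted by their masses. The two coordinates of the atoms define inputs at distance $W_2(\mu,\nu)$, with outputs $F(\mu)$ and $F(\nu)$. □

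**Other transport exponents.** Size-independent collapse persists under the weaker requirement of Lipschitz continuity in $W_p$, for any finite $p\ge2$.

**Proposition B.2.** *If both aggregators of a layer $X\mapsto X'$ are 1-Lipschitz in $W_p$, where $2\le p<\infty$, then*

$$\mathbb E\|x'_u-x'_v\|^{2p}\le\Big(\frac{h+\lambda}{h+1}\Big)^2\,\mathbb E\|x_u-x_v\|^{2p}.$$

**Proof.** Assume $X$ is nonconstant, and let $Y=D_X^{p/2}$. The function $\Lambda(a)=\log\mathbb ED_X^a$ is convex for $a>0$, so $\Lambda(2a)-2\Lambda(a)$ is nondecreasing. By (7) and (8),

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\ge\frac{\mathbb ED_X^2}{(\mathbb ED_X)^2}\ge1+\frac1h.$$

The independent coupling gives $D_Z^{p/2}\le AYA^\top$. Therefore

$$\mathbb ED_Z^p\le(\mathbb EY)^2+\lambda\operatorname{Var}Y\le\frac{h+\lambda}{h+1}\,\mathbb ED_X^p.$$

Applying the same estimate to the second stage proves the claim. □
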